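# Statistical Robustness in Utility Preference Robust Optimization without Equi-continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Xu proved that the empirical optimal value of a utility preference robust optimization (PRO) model is statistically robust when the utility functions are equi-continuous. We treat an arbitrary pointwise bounded set of continuous nondecreasing utility functions. The payoff is continuous, the feasible set is compact, and the distributions integrate an envelope of the utilities. We show that the estimator is consistent, and that its asymptotic lack of robustness on any set of distributions equals the lower semicontinuity gap of the optimal value on that set. The gap vanishes if one optimal payoff is atomless. We characterize the ambiguity sets that give robustness in every model. We then bound the Kantorovich distance between the laws of the estimator through a set discrepancy, for all sample sizes and with no Lipschitz condition. For affine payoffs and $[0,1]$-valued utilities, the worst case over models and sample sizes is exactly the discrepancy over convex sets. If, in addition, the standard Gaussian distribution on $\mathbb R^k$ is perturbed by at most $\delta\le1$ in the Prokhorov metric, the worst case has order $\min\{1,k^{1/4}\delta\}$. At each sample size $N\ge k^4$ it has order $\delta$.

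**Keywords.** PRO, qualitative statistical robustness, quantitative statistical robustness, discrepancy, Gaussian surface area

## 1 Introduction

We study the maximin problem

$$\text{(PRO)}\qquad \vartheta(P):=\max_{x\in X}v(x,P),\qquad v(x,P):=\inf_{u\in\mathcal U}\mathbb E_P[u(f(x,\xi))].\tag{1.1}$$

Here $x$ is a decision, $\xi\in\mathbb R^k$ has distribution $P$, $f$ is a payoff, and $\mathcal U$ consists of the utility functions compatible with what is known about the decision maker. Armbruster and Delage [1] build $\mathcal U$ from comparisons of lotteries, and Hu and Mehrotra [10] build it from moment-type conditions.

In applications $P$ is replaced by the empirical distribution of a sample, which may come from a perturbation $Q$ of $P$. Statistical robustness asks that a small perturbation change the law of the resulting estimator only slightly. The notion is due to Hampel [9]. It was developed for risk measures by Cont et al. [6] and Krätschmer et al. [11, 12], and the continuity theory for risk-averse stochastic programs is due to Claus et al. [5].

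Guo and Xu [7, Theorem 4.1] proved robustness of the optimal value of (PRO). Besides an envelope condition, they assume that the truncated utilities are equi-continuous and that the distributions satisfy a uniform moment bound. For optimal solutions they also assume uniqueness under every admissible distribution and every empirical distribution. Their quantitative result [7, Theorem 4.2] needs $u(f(x,\cdot))$ to be uniformly Lipschitz. They observe that equi-continuity can fail for the ambiguity sets of [1], and they leave a fuller study of such regularity for future research.

Later work extended the quantitative theory to Fortet–Mourier metrics [8, 21], to preference robust certainty equivalents [22] and to distributionally robust models [23]. To our knowledge, all these bounds rest on Lipschitz or locally Lipschitz dependence on the data. For discontinuous integrands, discrepancies are a classical tool in the stability theory of population problems [18, 20], and sampling rates are known under Vapnik–Chervonenkis conditions [15]. We know of no earlier robustness theorem for (PRO) with a general set of nondecreasing utilities.

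Such a theorem is needed because elicitation constrains values of $u$ and usually gives no modulus of continuity. Without one, $\vartheta$ can be discontinuous. Our results replace regularity of the utilities by their monotonicity. They hold under the envelope condition in Assumption 2.1.

- **An exact form of the robustness theorem.** On any set $\mathcal M$ of distributions integrating the envelope, the asymptotic lack of robustness at $P$ equals $\vartheta(P)-\liminf_{Q\to P,\,Q\in\mathcal M}\vartheta(Q)$ (Theorem 4.1). This gap is zero if one optimal payoff is atomless. It is also zero for all but countably many levels of initial wealth in any range covered by the envelope (Theorem 3.1). When it is zero, robustness of solutions needs uniqueness at $P$ only.

- **The weakest replacement for equi-continuity.** We characterize the sets $\mathcal U$ that give robustness for all payoffs and distributions. We also characterize the payoffs and distributions that give robustness for all $[0,1]$-valued $\mathcal U$ and all compact feasible subsets (Theorem 4.2).

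- **Quantitative robustness without a Lipschitz condition.** A set discrepancy and the tails of the envelope control the laws of the estimator at every sample size (Theorem 4.3). For affine payoffs and $[0,1]$-valued utilities, the worst case over models and sample sizes equals the discrepancy over convex sets (Theorem 4.4).

- **Sharp Gaussian rates.** For that class of models and standard Gaussian data, we determine the worst case up to universal constants. The dimension enters through $k^{1/4}$, and it disappears for $N\ge k^4$, however small the perturbation (Theorem 5.1).

Under equi-continuity, the moment bound and the restriction to large samples can already be removed by the Hampel-type theorem of [12]. The new content here concerns sets $\mathcal U$ that are not equi-continuous.

Section 2 fixes the setting. Section 3 studies continuity of $\vartheta$, and Section 4 proves the robustness theorems. Section 5 contains applications, and Section 6 treats uniform consistency. Two Gaussian lemmas are proved in the Appendix.

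## 2 Problem setup

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, $f:X\times\mathbb R^k\to\mathbb R$ is continuous, and $\mathcal U$ is a nonempty set of continuous nondecreasing functions on $\mathbb R$. The next condition is in force everywhere.

**Assumption 2.1 (Envelope)** *The function $\psi(s):=\sup_{u\in\mathcal U}|u(s)|$ is finite, and $\phi:\mathbb R^k\to[0,\infty)$ is a continuous function with $\psi(f(x,t))\le\phi(t)$ for all $x\in X$ and $t\in\mathbb R^k$.*

By monotonicity, a finite $\psi$ is locally bounded, so some such $\phi$ exists. Assumptions 3.1 and 3.2 of [7] imply Assumption 2.1 with the function $\phi$ used there. For $[0,1]$-valued utilities we take $\phi\equiv1$.

Let $\mathscr P(\mathbb R^k)$ be the set of Borel probability measures on $\mathbb R^k$, and put

$$\mathcal M_k^\phi:=\Big\{P:\int\phi\,dP<\infty\Big\},\qquad \mathcal M_{k,\kappa}^{\phi^p}:=\Big\{P:\int\phi^p\,dP\le\kappa\Big\}.$$

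We write $\mathsf d_{\rm Prok}$ and $\mathsf d_K$ for the Prokhorov and Kantorovich metrics, and recall that $\mathsf d_{\rm Prok}^2\le\mathsf d_K$. For $h>0$, let $\beta_h(P,Q)$ be the infimum of $\Pr(\|\xi-\xi'\|\ge h)$ over all couplings of $P$ and $Q$. The theorems of Strassen and Kantorovich–Rubinstein give

$$\beta_h(P,Q)\le h\ \text{ if }\ \mathsf d_{\rm Prok}(P,Q)<h,\qquad \beta_h(P,Q)\le\mathsf d_K(P,Q)/h.\tag{2.1}$$

Let $S(P)$ be the solution set of (1.1), and let $P_N$ be the empirical distribution of $N$ independent draws from $P$. The estimator and its law are

$$\hat\vartheta_N(t^1,\dots,t^N):=\vartheta\Big(\frac1N\sum_{i=1}^N\delta_{t^i}\Big),\qquad \mathcal L_N(P):=P^{\otimes N}\circ\hat\vartheta_N^{-1}.$$

Several examples use the ambiguity set

$$\mathcal U_a:=\big\{s\mapsto\min\{1,(1+m(s-a))_+\}:m\in\mathbb N\big\},\quad\text{for which}\quad\inf_{u\in\mathcal U_a}\int u\,d\sigma=\sigma([a,\infty)).\tag{2.2}$$

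## 3 Continuity of the optimal value function $\vartheta(P)$

### 3.1 $\phi$-weak topology

As in [7, 11], we equip $\mathcal M_k^\phi$ with the metric

$$\mathsf d_\phi(P,Q):=\mathsf d_{\rm Prok}(P,Q)+\Big|\int\phi\,dP-\int\phi\,dQ\Big|.$$

Convergence of distributions refers to this metric unless it is called weak.

**Lemma 3.1** *Let $Q^l\to P$.*

*(i) There are $\xi_l\sim Q^l$ and $\xi\sim P$ with $\xi_l\to\xi$ almost surely and $\mathbb E|\phi(\xi_l)-\phi(\xi)|\to0$. In particular, the variables $\phi(\xi_l)$ are uniformly integrable.*

*(ii) If $N_l\to\infty$, then $\mathsf d_\phi(Q^l_{N_l},P)\to0$ in probability.*

**Proof.** Part (i) follows from Skorokhod's representation and Scheffé's lemma. For Part (ii), take independent copies $(\xi_l^i,\xi^i)$ of $(\xi_l,\xi)$ and set

$$Z_l:=\frac1{N_l}\sum_{i=1}^{N_l}\Big(\min\{1,\|\xi_l^i-\xi^i\|\}+|\phi(\xi_l^i)-\phi(\xi^i)|\Big).$$

Then $\mathbb EZ_l\to0$, and Markov's inequality gives $\mathsf d_\phi(Q^l_{N_l},P_{N_l})\le\sqrt{Z_l}+Z_l$. Finally, $\mathsf d_\phi(P_N,P)\to0$ almost surely by Varadarajan's theorem and the law of large numbers. ∎

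**Proposition 3.1** *The function $v$ is upper semicontinuous on $X\times\mathcal M_k^\phi$. Hence $S(P)$ is nonempty and compact, and $\vartheta$ and $\hat\vartheta_N$ are upper semicontinuous.*

**Proof.** By Lemma 3.1(i), the map $(x,P)\mapsto\mathbb E_P[u(f(x,\xi))]$ is continuous for each $u$. So $v$ is an infimum of continuous functions. The other claims follow from compactness of $X$ and continuity of the empirical distribution in the sample points. ∎

The next result takes the place of a uniform law of large numbers over $X$.

**Proposition 3.2** *Let $Q^l\to P$, $N_l\to\infty$ and $T_l:=\vartheta(Q^l_{N_l})$. Then*

$$\mathbb E\,(T_l-\vartheta(P))_+\to0\qquad\text{and}\qquad\mathbb E\,(\vartheta(Q^l)-T_l)_+\to0.\tag{3.1}$$

*In particular, $\mathbb E|\vartheta(P_N)-\vartheta(P)|\to0$ for every $P\in\mathcal M_k^\phi$.*

**Proof.** By Lemma 3.1(ii) and Proposition 3.1, $(T_l-\vartheta(P))_+\to0$ in probability. Moreover $|T_l|\le\int\phi\,dQ^l_{N_l}$. These nonnegative bounds converge to $\int\phi\,dP$ in probability and have convergent means, so they are uniformly integrable. This proves the first limit.

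For the second, fix $x$, $Q$ and $A>0$. Let $F$ and $F_N$ be the distribution functions of $f(x,\xi)$ under $Q$ and $Q_N$. Truncating $u$ at $\pm A$ gives a function of total variation at most $2A$ and changes $u(f(x,t))$ by at most $(\phi(t)-A)_+$. Integration by parts yields

$$|v(x,Q_N)-v(x,Q)|\le2A\|F_N-F\|_\infty+\int(\phi-A)_+\,d(Q_N+Q).$$

The inequality $\Pr(\|F_N-F\|_\infty>\epsilon)\le2e^{-2N\epsilon^2}$ of [13] gives $\mathbb E\|F_N-F\|_\infty\le2/\sqrt N$. Taking $Q=Q^l$ and $x\in S(Q^l)$, we get

$$\mathbb E(\vartheta(Q^l)-T_l)_+\le\frac{4A}{\sqrt{N_l}}+2\int(\phi-A)_+\,dQ^l.$$

Let $l\to\infty$ and then $A\to\infty$. The last assertion is the case $Q^l=P$. ∎

### 3.2 Continuity of $\vartheta(P)$

For $P\in\mathcal M\subset\mathcal M_k^\phi$, define the *gap*

$$\Delta_{\mathcal M}(P):=\vartheta(P)-\lim_{\delta\downarrow0}\ \inf\{\vartheta(Q):Q\in\mathcal M,\ \mathsf d_\phi(P,Q)\le\delta\}.$$

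We write $\Delta(P)$ when $\mathcal M=\mathcal M_k^\phi$. Then $0\le\Delta_{\mathcal M}(P)\le\Delta(P)<\infty$. By Proposition 3.1, $\Delta_{\mathcal M}(P)=0$ exactly when the restriction of $\vartheta$ to $\mathcal M$ is continuous at $P$.

To estimate the gap we lower the payoff slightly. For $0<r\le1$, let

$$B_r(t):=\{t':\|t'-t\|+|\phi(t')-\phi(t)|\le r\},\qquad f_r(x,t):=\min_{t'\in B_r(t)}f(x,t').$$

The set $B_r(t)$ is a compact neighbourhood of $t$. The function $f_r(x,\cdot)$ is lower semicontinuous, satisfies $\psi(f_r)\le\phi+1$, and increases to $f(x,\cdot)$ as $r\downarrow0$. Define

$$v^-(x,P):=\lim_{r\downarrow0}\inf_{u\in\mathcal U}\mathbb E_P[u(f_r(x,\xi))],\qquad\vartheta^-(P):=\sup_{x\in X}v^-(x,P),$$

$$j(s):=\lim_{r\downarrow0}\sup_{u\in\mathcal U}[u(s)-u(s-r)].$$

Thus $j(s)$ measures the failure of equi-continuity from the left at $s$. The boundary $\partial\{f(x,\cdot)<s\}$ consists of those $t$ with $f(x,t)=s$ that are not local minimizers of $f(x,\cdot)$.

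**Theorem 3.1 (Continuity)** *Let $P\in\mathcal M_k^\phi$.*

*(i) For every $x\in S(P)$,*

$$\Delta(P)\le\vartheta(P)-\vartheta^-(P)\le\sum_{s\in\mathbb R}j(s)\,P\big(\partial\{f(x,\cdot)<s\}\big).\tag{3.2}$$

*(ii) The first inequality is an equality if $X$ is a singleton. It is also an equality if there is $e\in\mathbb R^k$ such that each $f(x,\cdot)$ is either constant or strictly increasing in the direction $e$.*

*(iii) Suppose that Assumption 2.1 holds with the same $\phi$ for all payoffs $f+c$, where $c$ ranges over an open interval $J$. Then the model with payoff $f+c$ has $\Delta(P)=0$ for all but countably many $c\in J$.*

**Proof.** Part (i). Let $Q^l\to P$ and use the coupling of Lemma 3.1. For all $x$, $u$ and $r$,

$$\mathbb E[u(f(x,\xi_l))]\ge\mathbb E[u(f_r(x,\xi))]-\mathbb E[\phi(\xi_l)+\phi(\xi)+1;\ \xi_l\notin B_r(\xi)].$$

The last term does not depend on $x$ or $u$, and it tends to zero by uniform integrability. Hence $\liminf_l\vartheta(Q^l)\ge\vartheta^-(P)$, which is the first inequality.

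For the second, put $Y:=f(x,\xi)$ and $Y_r:=f_r(x,\xi)$, and let $E$ be the countable set of atoms of $Y$. It suffices to bound $\limsup_{r\downarrow0}\sup_u\mathbb E[u(Y)-u(Y_r)]$ by the sum in (3.2).

The variable $\sup_u[u(Y)-u(Y_r)]$ is at most $2\phi(\xi)+1$ and decreases as $r\downarrow0$. Its limit is at most $j(Y)$, and is zero when $\xi$ is a local minimizer of $f(x,\cdot)$. By dominated convergence, the event $\{Y\in E\}$ contributes at most the sum in (3.2).

For $A>0$ and $0<h\le1$, write $u(Y)-u(Y-h)=\int_{Y-h}^Ydu$. Fubini's theorem shows that the event $\{Y\notin E\}$ contributes at most

$$\mathbb E[2\phi(\xi)+1;\ |Y|>A\text{ or }Y-Y_r>h]+\big(\psi(A)+\psi(-A-1)\big)\sup_s\Pr(Y\notin E,\ s\le Y\le s+h).$$

Let $r\downarrow0$, then $h\downarrow0$, then $A\to\infty$. The bound tends to zero, because a finite atomless measure on $\mathbb R$ has a uniformly continuous distribution function.

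Part (ii). We first record a comparison. Suppose that $Y'$ is a Borel function with $\psi(Y')\le\phi+1$, and that for each $t$ we have $Y'(t)\le f_r(x,t)$ for all small $r$. Then

$$\inf_u\mathbb E_P[u(Y')]\le v^-(x,P).\tag{3.3}$$

Indeed, $\mathbb E[u(Y')]\le\mathbb E[u(Y_r)]+\mathbb E[2\phi+2;\,Y'>Y_r]$, and the last term tends to zero.

We now construct Borel maps $T_m$ with $T_m(t)\in B_{1/m}(t)$.

- If $X=\{x\}$, fix an enumeration of $\mathbb Q^k$. Let $T_m(t)$ be its first point in $B_{1/m}(t)$ at which $f(x,\cdot)<f(x,t)$. If there is none, let $T_m(t):=t$.
- In the second case, let $T_m(t):=t-e/i$, where $i$ is the least positive integer with $t-e/i\in B_{1/m}(t)$.

For every $x$ and $t$, either $f(x,T_m(t))<f(x,t)$, or equality holds and $t$ is a local minimizer of $f(x,\cdot)$. So (3.3) applies to $Y'=f(x,T_m(\cdot))$ for every $x$, and $\vartheta(P\circ T_m^{-1})\le\vartheta^-(P)$. Since $P\circ T_m^{-1}\to P$, equality follows.

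Part (iii). Let $\vartheta_c$ be the optimal value at $P$ for the payoff $f+c$. For $c'<c$ in $J$, apply (3.3) to this payoff with $Y'=f(x,\cdot)+c'$. By Part (i), the gap is at most $\vartheta_c-\sup_{c'<c}\vartheta_{c'}$. This is the left jump of a nondecreasing function, so it vanishes outside a countable set. ∎

**Remark 3.1** The second case of Part (ii) covers long-only portfolios, with or without a riskless asset. Some restriction is necessary. Take $X=\{-1,1\}$, $f(x,t)=xt$, and let $\mathcal U$ consist of $\mathcal U_0$ and the constant $1/2$. Then $\vartheta\equiv1/2$, but $\vartheta^-(\delta_0)=0$.

Boundary conditions of the kind in (3.2) go back to the theory of uniformity classes [3, 17]. Monotonicity is used to obtain weak closedness of sets of lotteries in [4].

## 4 Statistical robustness

### 4.1 Qualitative statistical robustness

We use a pointwise form of [7, Definition 4.1].

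**Definition 4.1** *Let $P\in\mathcal M\subset\mathcal M_k^\phi$. A sequence of estimators $\hat T_N$ is robust at $P$ on $\mathcal M$ if for every $\epsilon>0$ there are $\delta>0$ and $N_0$ such that*

$$Q\in\mathcal M,\ \mathsf d_\phi(P,Q)\le\delta,\ N\ge N_0\ \Longrightarrow\ \mathsf d_{\rm Prok}\big(P^{\otimes N}\circ\hat T_N^{-1},Q^{\otimes N}\circ\hat T_N^{-1}\big)\le\epsilon.$$

*It is robust for all sample sizes if one can always take $N_0=1$. When $\mathcal M$ is not mentioned, $\mathcal M=\mathcal M_k^\phi$.*

**Theorem 4.1 (Statistical robustness of (PRO))** *Let Assumption 2.1 hold and let $P\in\mathcal M\subset\mathcal M_k^\phi$.*

*(i) We have*

$$\lim_{\delta\downarrow0,\ N_0\to\infty}\ \sup_{\substack{Q\in\mathcal M,\ \mathsf d_\phi(P,Q)\le\delta\\ N\ge N_0}}\mathsf d_K\big(\mathcal L_N(P),\mathcal L_N(Q)\big)=\Delta_{\mathcal M}(P).\tag{4.1}$$

*With $\mathsf d_{\rm Prok}$ in place of $\mathsf d_K$, the limit is $\min\{1,\Delta_{\mathcal M}(P)\}$. Thus $\hat\vartheta_N$ is robust at $P$ on $\mathcal M$ if and only if $\Delta_{\mathcal M}(P)=0$. This holds, in particular, if $f(x,\xi)$ is atomless under $P$ for one $x\in S(P)$.*

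*(ii) Suppose that $\Delta_{\mathcal M}(P)=0$. Let $\hat x_N$ be any measurable $\epsilon_N$-optimal solution of the empirical problem, where $\epsilon_N\to0$. For every $\epsilon>0$ there are $\delta>0$ and $N_0$ such that*

$$Q^{\otimes N}\big[\operatorname{dist}(\hat x_N,S(P))\ge\epsilon\big]\le\epsilon$$

*whenever $Q\in\mathcal M$, $\mathsf d_\phi(P,Q)\le\delta$ and $N\ge N_0$. If $S(P)$ is a singleton, then $\hat x_N$ is robust at $P$ on $\mathcal M$.*

**Proof.** Part (i). The limits exist by monotonicity. For fixed $Q$ and $N\to\infty$, Proposition 3.2 shows that the Kantorovich distance tends to $|\vartheta(P)-\vartheta(Q)|$ and the Prokhorov distance to $\min\{1,|\vartheta(P)-\vartheta(Q)|\}$. This gives the lower bounds.

For the upper bounds, take any $Q^l\to P$ in $\mathcal M$ and any $N_l\to\infty$. We have $\liminf_l\vartheta(Q^l)\ge\vartheta(P)-\Delta_{\mathcal M}(P)$. Apply (3.1) to $Q^l$ and to the constant sequence $P$. Under any coupling of the two samples,

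$$|\vartheta(Q^l_{N_l})-\vartheta(P_{N_l})|\le\Delta_{\mathcal M}(P)+Z_l,\qquad Z_l\ge0,\quad\mathbb EZ_l\to0.$$

Both upper bounds follow. The last assertion follows from (3.2).

Part (ii). We may assume that the compact set $X':=\{x\in X:\operatorname{dist}(x,S(P))\ge\epsilon\}$ is nonempty. Let $\vartheta'$ be the optimal value with $X'$ in place of $X$. The maximum is attained, so $\vartheta'(P)<\vartheta(P)$.

Take $Q^l\to P$ in $\mathcal M$ and $N_l\to\infty$. The first limit in (3.1), applied to $\vartheta'$, and the second, applied to $\vartheta$, show that

$$\vartheta'(Q^l_{N_l})<\vartheta(Q^l_{N_l})-\epsilon_{N_l}$$

with probability tending to one. On this event $\hat x_{N_l}\notin X'$. This proves the first claim. If $S(P)=\{x^*\}$, both laws of $\hat x_N$ are within Prokhorov distance $\epsilon$ of $\delta_{x^*}$. ∎

Hampel-type theorems such as [12, Theorem 2.6] require continuity on a domain containing all empirical distributions, and their converses assume consistency. Theorem 4.1 needs continuity only along $\mathcal M$, and consistency is proved. Equi-continuity gives $j\equiv0$, so [7, Theorem 4.1] is a special case.

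We now determine the weakest condition on $\mathcal U$ alone, and the weakest condition on $(f,P)$ alone.

**Theorem 4.2 (Exact conditions)**

*(i) Fix $\mathcal U$ with $\psi$ finite. The following are equivalent.*

*(a) For all $k,X,f,\phi$ as in Section 2, $\hat\vartheta_N$ is robust for all sample sizes at every $P\in\mathcal M_k^\phi$.*

*(b) For $k=1$, $f(x,t)=t$ and some admissible $\phi$, $\hat\vartheta_N$ is robust at every compactly supported $P$.*

*(c) For all $A,\epsilon>0$ there is $r>0$ such that every $u\in\mathcal U$ admits $w\in\operatorname{conv}\mathcal U$ with*

$$w(s)\le u(s-r)+\epsilon\qquad\text{for all }|s|\le A.\tag{4.2}$$

*(ii) Fix $X$, $f$ and $P$. The estimator $\hat\vartheta_N$ is robust at $P$ for every set of $[0,1]$-valued utilities and every nonempty compact subset of $X$ if and only if $P(\partial\{f(x,\cdot)<s\})=0$ for all $x\in X$ and $s\in\mathbb R$.*

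**Proof.** Part (i). Clearly (a) implies (b).

Assume (b), and let $\varrho(\sigma):=\inf_u\int u\,d\sigma$. By Theorem 4.1, $\varrho$ is weakly continuous on the compact set $\mathscr P([-A-1,A])$, hence uniformly continuous there. So there is $r\in(0,1]$ such that translating any $\sigma\in\mathscr P([-A,A])$ by $-r$ lowers $\varrho$ by at most $\epsilon/2$. For each $u\in\mathcal U$, this gives

$$\sup_{\sigma\in\mathscr P([-A,A])}\ \inf_{w\in\operatorname{conv}\mathcal U}\int[w(s)-u(s-r)]\,\sigma(ds)\le\epsilon/2.$$

The integral is affine and continuous in each of $w\in C([-A,A])$ and $\sigma$. Both sets are convex, and the set of measures is compact. Sion's minimax theorem [19] allows us to exchange the supremum and the infimum, which gives (4.2).

Assume (c). Put $Y:=f(x,\xi)$ and $Y_\rho:=f_\rho(x,\xi)$. If $|Y|\le A$ and $Y-Y_\rho\le r$, then $u(Y_\rho)\ge w(Y)-\epsilon$. In all cases $u(Y_\rho)\ge w(Y)-2\phi(\xi)-1$. Since $\mathbb E[w(Y)]\ge v(x,P)$, letting $\rho\downarrow0$ gives

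$$v^-(x,P)\ge v(x,P)-\epsilon-\mathbb E[2\phi(\xi)+1;\ |Y|>A].$$

Hence $v^-=v$ and $\Delta\equiv0$. Theorem 4.1 gives robustness for large $N$. Also $\vartheta$ is continuous, so each $\hat\vartheta_N$ is continuous, and $\mathcal L_N(Q)\to\mathcal L_N(P)$ weakly as $Q\to P$. This handles the finitely many remaining $N$.

Part (ii). Sufficiency follows from (3.2) and Theorem 4.1. For necessity, take the feasible set $\{x\}$ and $\mathcal U=\mathcal U_s$. By Theorem 3.1(ii) and (2.2),

$$\Delta(P)=P(f(x,\cdot)\ge s)-\lim_{r\downarrow0}P(f_r(x,\cdot)\ge s)=P(\partial\{f(x,\cdot)<s\}).$$

Now apply Theorem 4.1. ∎

Equi-continuity gives (4.2) with $w=u$. Condition (c) allows the shifted utility to be replaced by another element of $\operatorname{conv}\mathcal U$. Example 5.2 shows that this is much weaker.

### 4.2 Quantitative statistical robustness

Let $\mathcal C_f$ be the class of open sets of the form

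$$C=\{t:f(x,t)<a(x)\text{ for all }x\in X\},\qquad a:X\to[-\infty,\infty],$$

and let

$$D_f(P,Q):=\sup_{C\in\mathcal C_f}|P(C)-Q(C)|.$$

This discrepancy does not depend on $\mathcal U$. Let $\mathcal H$ be the class of all functions $H=N\hat\vartheta_N(\cdot,t^2,\dots,t^N)$, where $N\ge1$ and $t^2,\dots,t^N\in\mathbb R^k$.

The second part of the next lemma uses the device of replacing one observation at a time, as in [7, Lemma 4.1]. The first part identifies the structure that substitutes for Lipschitz continuity.

**Lemma 4.1** *(i) For $H\in\mathcal H$ and $\lambda\in\mathbb R$, the set $\{H<\lambda\}$ belongs to $\mathcal C_f$. There is a constant $m_H$ with $|H-m_H|\le\phi$. For $[0,1]$-valued utilities, $m_H\le H\le m_H+1$.*

*(ii) For all $P,Q\in\mathcal M_k^\phi$ and $N\ge1$,*

$$\mathsf d_K(\mathcal L_N(P),\mathcal L_N(Q))\le\sup_{H\in\mathcal H}\mathsf d_K(P\circ H^{-1},Q\circ H^{-1}).\tag{4.3}$$

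**Proof.** Part (i). Put $c(x,u):=\sum_{i=2}^Nu(f(x,t^i))$ and $w_x(s):=\inf_u[u(s)+c(x,u)]$. Then $H(t)=\max_xw_x(f(x,t))$, and the maximum is attained by Proposition 3.1. Each $w_x$ is nondecreasing and upper semicontinuous, so $\{w_x<\lambda\}=(-\infty,a(x))$ for some $a(x)\in[-\infty,\infty]$. Thus $\{H<\lambda\}$ has the required form. It is open because $H$ is upper semicontinuous. The bounds hold with $m_H:=\sup_x\inf_uc(x,u)$.

Part (ii). Let $g$ be 1-Lipschitz, and integrate $g\circ\hat\vartheta_N$ against

$$P^{\otimes N}-Q^{\otimes N}=\sum_{i=1}^NQ^{\otimes(i-1)}\otimes(P-Q)\otimes P^{\otimes(N-i)}.$$

All integrals are finite, since $|\hat\vartheta_N|\le\frac1N\sum_i\phi(t^i)$. In the $i$th term, fix all coordinates except the $i$th. By symmetry of $\hat\vartheta_N$, the inner integral is $\int g(H/N)\,d(P-Q)$ for some $H\in\mathcal H$. Its absolute value is at most $\frac1N\mathsf d_K(P\circ H^{-1},Q\circ H^{-1})$. Sum over $i$. ∎

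If all $u(f(x,\cdot))$ are $L$-Lipschitz, then so is every $H$, and (4.3) gives [7, Theorem 4.2]. No such condition is needed for the next result.

**Theorem 4.3 (Quantitative statistical robustness)** *For all $P,Q\in\mathcal M_k^\phi$, $N\ge1$ and $A>0$,*

$$\mathsf d_K(\mathcal L_N(P),\mathcal L_N(Q))\le2A\,D_f(P,Q)+\int(\phi-A)_+\,d(P+Q).\tag{4.4}$$

*If $P,Q\in\mathcal M_{k,\kappa}^{\phi^p}$ with $p>1$, the left side is at most $4\kappa^{1/p}D_f(P,Q)^{1-1/p}$. If the utilities are $[0,1]$-valued, it is at most $D_f(P,Q)$.*

**Proof.** For $H\in\mathcal H$,

$$\mathsf d_K(P\circ H^{-1},Q\circ H^{-1})=\int_{\mathbb R}|P(H<\lambda)-Q(H<\lambda)|\,d\lambda.$$

By Lemma 4.1(i), the integrand is at most $D_f(P,Q)$. For $[0,1]$-valued utilities it vanishes outside an interval of length one. In general, the range $|\lambda-m_H|>A$ contributes at most $\int(|H-m_H|-A)_+\,d(P+Q)$. Together with (4.3), this proves (4.4) and the last assertion.

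For the moment bound, use $(\phi-A)_+\le A^{1-p}\phi^p$ and take $A=(\kappa/D_f)^{1/p}$. If $D_f=0$, let $A\to\infty$. ∎

The exponent $1-1/p$ is sharp at every sample size. Take $f(x,t)=t$, $u(s)=s$, $\phi(t)=|t|$, $P=\delta_0$ and $Q=(1-D)\delta_0+D\delta_{(\kappa/D)^{1/p}}$, with $0<D\le1$. Then $D_f=D$, and the means of the two laws differ by $\kappa^{1/p}D^{1-1/p}$.

It remains to see when $D_f$ is small. Call $t_0$ an *ascent point* if there are an open ball $W$ centred at $t_0$ and a constant $c\in(0,1)$ with the following property. Each $x\in X$ has a unit vector $e_x$ such that

$$f(x,t+se)\ge f(x,t)\quad\text{whenever }s\ge0,\ \|e-e_x\|\le c\text{ and }t,\,t+se\in W.$$

The ascent points form an open set $O$. If the payoffs are affine or coordinatewise nondecreasing in $t$, then $O=\mathbb R^k$. If $\nabla_tf$ is jointly continuous, then $O$ contains every $t_0$ with $\nabla_tf(x,t_0)\ne0$ for all $x\in X$.

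**Corollary 4.1** *Let $P\in\mathcal M_k^\phi$ be absolutely continuous with $P(O)=1$.*

*(i) The estimator $\hat\vartheta_N$ is robust at $P$ for all sample sizes, and $\delta$ can be chosen to depend on $\mathcal U$ only through $\phi$.*

*(ii) Suppose also that $P$ has a bounded density and compact support in $O$. There is a constant $L$, depending only on $(X,f,P)$, such that for all $N\ge1$ and $p>1$,*

$$P,Q\in\mathcal M_{k,\kappa}^{\phi^p}\ \Longrightarrow\ \mathsf d_K(\mathcal L_N(P),\mathcal L_N(Q))\le L\kappa^{1/p}\,\mathsf d_{\rm Prok}(P,Q)^{1-1/p}.$$

**Proof.** Let $\partial_hC$ be the set of points at distance less than $h$ from both $C$ and its complement. If $\|\xi-\xi'\|<h$ and exactly one of the two points lies in $C$, then $\xi\in\partial_hC$. Hence

$$D_f(P,Q)\le\sup_{C\in\mathcal C_f}P(\partial_hC)+\beta_h(P,Q).\tag{4.5}$$

Fix an ascent point with its $W$ and $c$. Let $W'$ be the concentric open ball of half the radius, and let $h$ be smaller than the radius of $W'$. Choose unit vectors $e_1,\dots,e_m$ forming a $c/2$-net of the sphere, and put $X_i:=\{x:\|e_x-e_i\|\le c/2\}$.

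Let $C\in\mathcal C_f$ have thresholds $a(\cdot)$. Then $W'\cap\partial_hC$ is covered by the open sets

$$Z_i:=\Big\{t\in W':\operatorname{dist}(t,C)<h,\ \operatorname{dist}\Big(t,\bigcup_{x\in X_i}\{f(x,\cdot)\ge a(x)\}\Big)<h\Big\}.$$

Suppose that $t$ and $t+se_i$ lie in $Z_i$, with $s\ge4h/c$. Choose $t'$ within $h$ of $t$ and $x\in X_i$ with $f(x,t')\ge a(x)$. Choose $t''\in C$ within $h$ of $t+se_i$. Then $t''-t'=se$ with $\|e-e_x\|\le c$. So $f(x,t'')\ge a(x)$, which contradicts $t''\in C$.

Thus each line parallel to $e_i$ meets $Z_i$ in a set of length at most $4h/c$. By Fubini's theorem and a finite cover, for each compact $K\subset O$ the volume of $K\cap\partial_hC$ is $O(h)$, uniformly in $C\in\mathcal C_f$.

Absolute continuity and inner regularity now give $\sup_CP(\partial_hC)\to0$ as $h\downarrow0$. By (4.5) and (2.1), $D_f(P,Q)\to0$ as $Q\to P$. Part (i) follows from (4.4) by letting $Q\to P$ and then $A\to\infty$.

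In Part (ii), $\sup_CP(\partial_hC)\le L'h$ for some $L'$ and all $h>0$. Therefore $D_f\le(L'+1)\mathsf d_{\rm Prok}$, and Theorem 4.3 applies. ∎

### 4.3 Special cases

Let $\mathcal A_k$ be the class of models with $X\subset\mathbb R^k\times\mathbb R$, affine payoff $f((y,b),t)=y^\top t+b$, and $[0,1]$-valued utilities. Let $D_{\rm conv}(P,Q)$ be the supremum of $|P(C)-Q(C)|$ over convex Borel sets $C$.

**Theorem 4.4 (Affine payoffs)** *Let $P,Q\in\mathscr P(\mathbb R^k)$.*

*(i) We have*

$$\sup_{\mathcal A_k}\ \sup_{N\ge1}\ \mathsf d_K(\mathcal L_N(P),\mathcal L_N(Q))=D_{\rm conv}(P,Q).$$

*(ii) The estimator is robust at $P$ for every model in $\mathcal A_k$ if and only if $P$ gives zero mass to every hyperplane.*

*(iii) It is robust at $P$ for all sample sizes, for every model in $\mathcal A_k$, if and only if $P$ gives zero mass to the boundary of every convex set.*

**Proof.** Part (i). The sets in $\mathcal C_f$ are convex, so Theorem 4.3 gives the upper bound.

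For the lower bound, let $K$ be nonempty, compact and convex, with support function $\sigma_K$. Take $X_K:=\{(y,-\sigma_K(y)):\|y\|=1\}$ and $\mathcal U=\mathcal U_a$ with $a>0$. Then $\hat\vartheta_1(t)$ is the indicator of $\{\operatorname{dist}(t,K)\ge a\}$. As $a\downarrow0$, the distance between the two laws tends to $|P(K)-Q(K)|$. By inner regularity, compact convex sets suffice in the definition of $D_{\rm conv}$.

Part (ii) is a case of Theorem 4.2(ii).

Part (iii). Ranga Rao [17, Theorem 4.2] proved that if all convex sets have $P$-null boundary, then $D_{\rm conv}(P,Q)\to0$ as $Q\to P$ weakly. With Part (i), this gives sufficiency.

Conversely, suppose that some convex set has a boundary of positive mass. If its interior is empty, it lies in a hyperplane and Part (ii) applies. Otherwise, intersecting it with a large ball and taking the closure gives a compact convex $K$ with an interior point $t_0$ and $P(\partial K)>0$.

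For the model $(X_K,\mathcal U_0)$, $\hat\vartheta_1$ is the indicator of the complement of $\operatorname{int}K$. Let $Q^l$ be the image of $P$ under $t\mapsto t+(t_0-t)/l$. Then $Q^l\to P$ and $Q^l(\operatorname{int}K)\ge P(K)$. Hence $\mathsf d_{\rm Prok}(\mathcal L_1(P),\mathcal L_1(Q^l))\ge P(\partial K)$ for all $l$. ∎

The upper bound in Part (i) holds, with the same proof, for all payoffs that are quasi-convex in $t$. For $k\ge2$, the uniform distribution on a sphere satisfies the condition in Part (ii) but not the one in Part (iii).

## 5 Applications

### 5.1 Elicited ambiguity sets

**Example 5.1 (Concave utilities)** Suppose that payoffs are nonnegative. Let every $u\in\mathcal U$ be concave on $[0,\infty)$, with $u(0)=0$ and $u(1)=1$, and extend it by zero to the left. Any further constraints may be imposed. This is the setting of [1], normalized at two sure outcomes.

The functions $\min\{ms,1\}$ show that equi-continuity can fail. However, $\psi(s)\le\max\{1,s\}$, and concavity gives $u(s)-u(s-r)\le r\,u(s)/s$ for $0<r\le s$. Thus $j\equiv0$. By Theorems 3.1, 4.1 and 4.2(i), $\hat\vartheta_N$ is robust for all sample sizes at every $P\in\mathcal M_k^\phi$. The additional Lipschitz bound proposed in [7] is unnecessary in this setting.

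**Example 5.2 (Moment-type conditions)** Let $\mathcal U$ consist of the continuous distribution functions $u$ with $\int\chi_i\,du\le c_i$ for $i=1,\dots,m$. Suppose that the $\chi_i$ are bounded and uniformly continuous, with common modulus $\omega$. Suppose also that some $u_0\in\mathcal U$ satisfies every constraint with slack $\eta>0$.

For $u\in\mathcal U$, put

$$\lambda:=\frac{\omega(r)}{\omega(r)+\eta},\qquad w:=(1-\lambda)\,u(\cdot-r)+\lambda u_0.$$

Then $\int\chi_i\,dw\le(1-\lambda)(c_i+\omega(r))+\lambda(c_i-\eta)=c_i$. So $w\in\mathcal U$ and $w\le u(\cdot-r)+\lambda$. Condition (4.2) holds, and we have robustness for all sample sizes at every $P$.

Yet $j(s)>0$ for every $s$, because $u_0$ can be mixed with a fixed small weight of an arbitrarily steep distribution function.

**Example 5.3 (Failure of robustness)** Let $\mathcal U$ consist of the continuous distribution functions with $u(-1)\ge1/4$ and $u(0)\ge1/2$. Then

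$$\inf_u\int u\,d\sigma=\tfrac14\sigma([-1,\infty))+\tfrac14\sigma([0,\infty)).$$

Take $X=\{0,1\}$, $f(0,t)=-1$, $f(1,t)=t$ and $P=\frac34\delta_0+\frac14\delta_{-2}$. The unique optimal decision is $1$, with value $3/8$. After any small translation of $P$ to the left, the unique optimal decision is $0$, with value $1/4$.

Theorem 3.1(ii) gives $\Delta(P)=1/8$. By Theorem 4.1(ii), applied with singleton sets $\mathcal M$, the empirical solutions converge to $1$ and $0$ respectively. So neither the value nor the solution is robust, and the condition $\Delta_{\mathcal M}(P)=0$ cannot be dropped from Theorem 4.1(ii).

### 5.2 Portfolio selection with Gaussian returns

Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^k$. Define

$$\Lambda_N^{\rm Prok}(\delta):=\sup_{\mathcal A_k}\ \sup_{\mathsf d_{\rm Prok}(\gamma,Q)\le\delta}\mathsf d_K(\mathcal L_N(\gamma),\mathcal L_N(Q)).$$

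Define $\Lambda_N^K(\delta)$ in the same way, with the constraint $\mathsf d_K(\gamma,Q)\le\delta$. The symbol $\asymp$ means equality up to positive universal factors.

**Theorem 5.1 (Sharp rates)** *Let $k\ge1$ and $0<\delta\le1$.*

*(i) Over all sample sizes,*

$$\sup_{N\ge1}\Lambda_N^{\rm Prok}(\delta)\asymp\min\{1,k^{1/4}\delta\},\qquad\sup_{N\ge1}\Lambda_N^K(\delta)\asymp\min\{1,k^{1/8}\delta^{1/2}\}.$$

*(ii) For every $N\ge k^4$,*

$$\Lambda_N^{\rm Prok}(\delta)\asymp\delta,\qquad\Lambda_N^K(\delta)\asymp\delta^{1/2}.$$

Part (i) combines Theorem 4.4 with the bounds of Ball [2] and Nazarov [14] on Gaussian surface area. The comparison of $D_{\rm conv}$ with $\mathsf d_K$ used for its upper bound is known; see [16, Proposition A.1].

Part (ii) has no additive sampling error, so it remains informative when $\delta$ is far below $N^{-1/2}$. We do not claim that the threshold $k^4$ is optimal.

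The proof uses two lemmas. For a model in $\mathcal A_k$ and $h\in\mathbb R$, let

$$\Theta_h(t^1,\dots,t^N):=\max_{(y,b)\in X}\inf_{u\in\mathcal U}\frac1N\sum_{i=1}^Nu(y^\top t^i+b+h\|y\|),\qquad m(h):=\int\Theta_h\,d\gamma^{\otimes N}.$$

**Lemma 5.1** *There is a universal constant $c_0$ such that $0\le m(h_2)-m(h_1)\le c_0(h_2-h_1)$ whenever $N\ge k^4$ and $h_1\le h_2$.*

**Lemma 5.2** *For $0<h\le1$, there are a finite set $Y$ of unit vectors and $a\in\mathbb R$ such that $Z(t):=\max_{y\in Y}y^\top t$ satisfies*

$$\gamma(a-h\le Z<a)\ge\tfrac1{68}\min\{1,k^{1/4}h\}.$$

**Proof of Theorem 5.1.** *Upper bounds in Part (i).* Let $g$ be the density of $\gamma$. For an open convex set $C$, let $\Gamma(C)$ be the surface integral of $g$ over $\partial C$. Ball [2] proved that $\Gamma(C)\le4k^{1/4}$.

The inner and outer parallel sets of $C$ are convex, so the coarea formula gives $\gamma(\partial_hC)\le8k^{1/4}h$. By Theorem 4.3 and (4.5), the distance between the laws is at most $8k^{1/4}h+\beta_h(\gamma,Q)$. It is also at most one. Apply (2.1), with $h\downarrow\delta$ in the Prokhorov case and $h=k^{-1/8}\delta^{1/2}$ in the Kantorovich case.

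*Upper bounds in Part (ii).* Take independent pairs $(\xi^i,\tilde\xi^i)$ from a coupling of $\gamma$ and $Q$. Replace $\tilde\xi^i$ by $\xi^i$ whenever $\|\xi^i-\tilde\xi^i\|\ge h$. Each replacement changes the estimator by at most $1/N$.

After the replacements, the estimators of both samples lie between $\Theta_{-h}(\xi^1,\dots,\xi^N)$ and $\Theta_h(\xi^1,\dots,\xi^N)$. By Lemma 5.1,

$$\mathsf d_K(\mathcal L_N(\gamma),\mathcal L_N(Q))\le m(h)-m(-h)+\beta_h(\gamma,Q)\le2c_0h+\beta_h(\gamma,Q).$$

Apply (2.1), with $h\downarrow\delta$ or $h=\delta^{1/2}$.

*Lower bounds.* Let $Y$ be a finite set of unit vectors and $Z(t):=\max_{y\in Y}y^\top t$. Suppose that $\gamma(a-h\le Z<a)\ge q$. Take $X=Y\times\{0\}$ and $\mathcal U=\mathcal U_a$.

Obtain $Q$ from $\gamma$ by moving mass $q$ from the set $\{a-h\le Z<a\}$. Each point moves a distance $h$ along a maximizing vector $y$. Then

$$\mathsf d_{\rm Prok}(\gamma,Q)\le h,\qquad\mathsf d_K(\gamma,Q)\le hq,\qquad Q(Z\ge a)=\gamma(Z\ge a)+q.$$

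If $N=1$ or $Y$ is a singleton, $\hat\vartheta_N$ is the fraction of observations in $\{Z\ge a\}$. The means of the two laws then differ by $q$.

For Part (i), take $N=1$ and use Lemma 5.2 with $h=\delta$ or $h=k^{-1/8}\delta^{1/2}$. For Part (ii), take a singleton $Y$, $a=0$ and $q=h/5$, with $h=\delta$ or $h=\delta^{1/2}$. In both Kantorovich cases $hq\le\delta$. ∎

## 6 Uniform consistency

Proposition 3.2 also gives uniform consistency of the optimal value, without the uniform convergence hypothesis used in [7, Theorem 6.1].

**Corollary 6.1** *Let $\mathcal M\subset\mathcal M_k^\phi$ be compact, and suppose that $\Delta_{\mathcal M}\equiv0$ on $\mathcal M$. Then*

$$\lim_{N\to\infty}\sup_{P\in\mathcal M}\mathbb E|\vartheta(P_N)-\vartheta(P)|=0.$$

*The gap condition holds if every $P\in\mathcal M$ has an optimal decision with an atomless payoff.*

**Proof.** Otherwise there are $Q^l\in\mathcal M$ and $N_l\to\infty$ along which the error stays away from zero. By compactness, we may assume that $Q^l\to P\in\mathcal M$. Then $\vartheta(Q^l)\to\vartheta(P)$, and (3.1) gives a contradiction. The last assertion follows from (3.2). ∎

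## Appendix

Below, $G\sim\gamma$, $\mathbb B_R$ is the closed ball of radius $R$ centred at the origin, and $c$ denotes universal constants.

**Proof of Lemma 5.1.** The function $m$ is clearly nondecreasing. We compare its infinitesimal increments with increments over a fixed short interval, and then estimate the latter by counting sample points in slabs.

*Step 1: surface area and outer shells.* Let $C$ be open and convex, and let $R\ge1$. Write $C^s:=\{t:\operatorname{dist}(t,C)<s\}$ and $\tau:=\mathbb E[\|G\|;\,\|G\|>R]$. We claim that

$$\Gamma(C)\le e^{3/2}R\,\gamma(C^{1/R}\setminus C)+\tau.\tag{A.1}$$

Comparing surface area with mass along outer normals is an idea of Nazarov [14].

We may assume that $C$ is neither empty nor $\mathbb R^k$. For $0<s<1/R$, the projection $\pi$ onto $\overline C$ is 1-Lipschitz and maps $\partial C^s$ onto $\partial C$. If $z\in\partial C^s$ and $\|\pi(z)\|\le R$, then

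$$g(z)\ge e^{-Rs-s^2/2}g(\pi(z))\ge e^{-3/2}g(\pi(z)).$$

Hence the surface integral of $g$ over $\partial C\cap\mathbb B_R$ is at most $e^{3/2}\Gamma(C^s)$. Averaging over $s$ and using the coarea formula gives the first term of (A.1).

For the rest of the boundary, write $g(t)=\int_{\|t\|}^\infty\rho\,g_0(\rho)\,d\rho$, where $g_0(\rho):=(2\pi)^{-k/2}e^{-\rho^2/2}$. Surface area is monotone on convex bodies, so the area of $\partial C\cap\mathbb B_\rho$ is at most that of $\partial\mathbb B_\rho$. The integral of $g$ over $\partial C\setminus\mathbb B_R$ is therefore at most

$$\int_R^\infty\rho\,g_0(\rho)\operatorname{area}(\partial\mathbb B_\rho)\,d\rho=\tau.$$

*Step 2: conditioning on the residuals.* Write the Gaussian sample as $\xi^i=G/\sqrt N+\zeta^i$, where $G/\sqrt N$ is the sample mean. Then $G\sim\gamma$ is independent of $\zeta=(\zeta^1,\dots,\zeta^N)$.

Fix $\zeta$ and $\lambda\in(0,1)$, and put $C(h):=\{G:\Theta_h<\lambda\}$. For each $(y,b)$, the objective in $\Theta_h$ is a nondecreasing upper semicontinuous function of $y^\top G/\sqrt N+h\|y\|$. As in Lemma 4.1, $C(h)$ is open and

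$$C(h)=\big\{G:y^\top G/\sqrt N+h\|y\|<a(y,b)\text{ for all }(y,b)\in X\big\},$$

with thresholds that do not depend on $h$. Thus $C(h)$ is convex. For $s>0$,

$$C(h+s/\sqrt N)=\{G:G+\mathbb B_s\subset C(h)\},\qquad C(h)^s\subset C(h-s/\sqrt N).$$

Put $\eta:=1/(R\sqrt N)$. The coarea formula for the inner parallel sets, followed by (A.1), gives

$$\gamma(C(h_1))-\gamma(C(h_2))=\sqrt N\int_{h_1}^{h_2}\Gamma(C(h))\,dh\le\int_{h_1}^{h_2}\Big(\frac{e^{3/2}}\eta\big[\gamma(C(h-\eta))-\gamma(C(h))\big]+\sqrt N\,\tau\Big)dh.$$

Since $m(h)=1-\mathbb E_\zeta\int_0^1\gamma(C(h))\,d\lambda$, integration over $\lambda$ and $\zeta$ yields

$$m(h_2)-m(h_1)\le\int_{h_1}^{h_2}\Big(\frac{e^{3/2}}\eta[m(h)-m(h-\eta)]+\sqrt N\,\tau\Big)dh.\tag{A.2}$$

Choose $R:=2N^{1/8}$, so that $\eta=N^{-5/8}/2$. Since $\sqrt k\le N^{1/8}$, Gaussian concentration gives $\Pr(\|G\|>R)\le e^{-N^{1/4}/2}$. By the Cauchy–Schwarz inequality, $\sqrt N\,\tau\le N^{5/8}e^{-N^{1/4}/4}\le c$.

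*Step 3: slabs.* It remains to show that $m(h)-m(h-\eta)\le c\eta$. Put $z_i:=y^\top\xi^i+b+h\|y\|$. For $y\ne0$,

$$\frac1N\sum_{i=1}^N[u(z_i)-u(z_i-\eta\|y\|)]=\int\frac1N\#\{i:s\le z_i\le s+\eta\|y\|\}\,du(s).$$

For $y=0$ the left side vanishes. The measure $du$ has mass at most one. So $\Theta_h-\Theta_{h-\eta}$ is at most the largest fraction of sample points in a slab of width $\eta$.

The expected fraction of points outside $\mathbb B_N$ is at most $k/N^2$. Take an $\eta/N$-net of the unit sphere with at most $(3N/\eta)^k$ points. Inside $\mathbb B_N$, every slab of width $\eta$ is contained in a slab $\{s\le e^\top t\le s+4\eta\}$, with $e$ in the net, $s\in\eta\mathbb Z$ and $|s|\le N+4\eta$. The number $M$ of these slabs satisfies $\log M\le ck\log(2N)$.

Each has Gaussian measure at most $2\eta$. The number $n_i$ of sample points in the $i$th slab therefore satisfies $\mathbb E\exp(n_i)\le\exp(4N\eta)$. By Jensen's inequality, $\mathbb E\max_in_i\le\log M+4N\eta$. Since $k\le N^{1/4}$,

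$$m(h)-m(h-\eta)\le\frac k{N^2}+\frac{ck\log(2N)}N+4\eta\le c\eta.$$

Substituting this in (A.2) completes the proof. ∎

**Proof of Lemma 5.2.** For $k\le5$, take a singleton $Y$ and $a=0$, which gives mass at least $h/5$. For $k\ge6$, we use the random polytope construction of Nazarov [14].

Let $V$ be a coordinate of a uniform random unit vector. Its density is proportional to $(1-z^2)^{(k-3)/2}$ on $(-1,1)$. Put

$$z_0:=k^{-1/4},\qquad s:=6k^{-3/4},\qquad T:=\Pr(V>z_0).$$

On $[z_0,1)$, the logarithmic derivative of the density is at most $-(k-3)z_0$. Since $(k-3)z_0s\ge3$, we have $\Pr(V>z_0+s)\le e^{-3}T$.

Let $Y$ consist of $\lceil1/T\rceil$ independent uniform unit vectors, independent of $G$. Then $Z(G)=\|G\|V^*$, where $V^*$ is independent of $G$ and is distributed as the maximum of $\lceil1/T\rceil$ independent copies of $V$. Hence

$$\Pr(z_0<V^*\le z_0+s)\ge1-e^{-1}-2e^{-3}\ge\tfrac12.$$

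Also $\mathbb E(\|G\|-\sqrt k)^2\le\mathbb E(\|G\|^2-k)^2/k=2$, so $|\|G\|-\sqrt k|\le2$ with probability at least $1/2$.

With probability at least $1/4$, therefore, $Z(G)$ lies in the interval

$$I:=\big[(\sqrt k-2)z_0,\ (\sqrt k+2)(z_0+s)\big],$$

whose length is at most $16k^{-1/4}$. So some fixed $Y$ has $\gamma(Z\in I)\ge1/4$. Cover $I$ by at most $1+16k^{-1/4}/h$ intervals of the form $[a-h,a)$. One of them has mass at least $\frac1{68}\min\{1,k^{1/4}h\}$. ∎
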